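\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\nE}[1]{\|#1\|_{\mathcal E}}
\newcommand{\nm}[1]{\|#1\|_{m}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A superquadratic lower bound for the smoothed freezing time of the one-dimensional Hegselmann-Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_\sigma(n)$ be the largest expected freezing time of $n$ agents in the one-dimensional Hegselmann-Krause model with confidence bound $1$, when every initial opinion is first perturbed by an independent uniform amount in $[-\sigma,\sigma]$. It is known that $T_0(n)=\Theta(n^3)$, but the quadratic and cubic examples rely on distances tuned to within $O(1/n)$. We show that $T_\sigma(n)=\Omega(n^{9/4})$ for all $\sigma$ below a positive absolute constant. The same configurations work for all independent, mean-zero perturbations bounded by this constant.
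\end{abstract}

\maketitle

\section{Introduction}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, or HK-model, each of $n$ agents holds an opinion $x_t(a)\in\mathbb R$ at time $t=0,1,\dots$. Two agents \emph{see} each other if their opinions differ by at most $1$, and all agents update simultaneously by
\begin{equation}\label{eq:update}
x_{t+1}(a)=\frac1{|\mathcal N_t(a)|}\sum_{b\in\mathcal N_t(a)}x_t(b),\qquad \mathcal N_t(a)=\{b:|x_t(b)-x_t(a)|\le1\}.
\end{equation}
Agents with a common opinion form a \emph{cluster}. A configuration is \emph{frozen} if no two distinct clusters see each other, and the first time this happens is the \emph{freezing time}.

The worst case is now understood. Every configuration freezes in time $O(n^3)$ \cite{BBCN,MT}. Kurz \cite{Ku} gave an example in which heavy clusters move slowly because each is pulled by a single, very close agent. Wedin and Hegarty \cite{WH} joined two such clusters by a long chain, and proved that the resulting dumbbell needs time $\Omega(n^2)$. Recently, Ye and Goel \cite{YG} reached $\Omega(n^3)$ by filling the chain with cells which contract one after another.

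Both of the latter constructions are delicate. As pointed out in \cite{WH}, the dumbbell is slow because its clusters lie at distance $1/n$ from the ends of the chain. Moreover, the gaps in its chain are exactly $1$, so arbitrarily small i.i.d.\ continuous noise severs about half of them. In \cite{YG}, the distance between a single agent and a cluster of bounded size must stay in a window of width $O(1/n)$, and every cell starts within $O(1/n)$ of its threshold. One might therefore suspect that slow freezing is an artefact of exact initial data. Smoothed analysis \cite{ST} is the usual way to make such a question precise.

\begin{definition}
For $\sigma\ge0$, the \emph{smoothed freezing time} $T_\sigma(n)$ is the supremum over $x\in\mathbb R^n$ of the expected freezing time of $x+\xi$, where $\xi$ is uniform on $[-\sigma,\sigma]^n$.
\end{definition}

Only the initial opinions are perturbed, in contrast to models such as those of \cite{BS,SCH}, where the update rule is noisy. A chain with spacing $3/4$ shows that $T_\sigma(n)=\Omega(n)$ for $\sigma<1/8$, and we know of no earlier superlinear bound for any fixed $\sigma>0$. Our result is that the quadratic bound of \cite{WH} can be exceeded even when the noise has constant size.

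\begin{theorem}\label{thm:main}
There are absolute constants $\sigma_0,c_0>0$ and, for every sufficiently large $n$, a configuration $x\in\mathbb R^n$ with the following property. If $\xi(1),\dots,\xi(n)$ are independent random variables with mean zero and values in $[-\sigma_0,\sigma_0]$, then with probability at least $0.99$ the freezing time of $x+\xi$ is at least $c_0n^{9/4}$. In particular, $T_\sigma(n)=\Omega(n^{9/4})$ for all $\sigma\le\sigma_0$.
\end{theorem}

The proof occupies the next section. Our configuration is again a dumbbell, consisting of two \emph{heads} and a \emph{bar}, and the exponent arises as follows. Suppose that a cluster of size about $n$ sees a single agent, the \emph{hook}, who also sees a cluster of size $F$, the \emph{tie}. The large cluster moves at speed about $F/n^2$, provided that its distance to the tie stays in a window of width $F/n$. Its own position is uncertain by $n^{-1/2}$, so we take $F\approx n^{1/2}$. A bar which balances this pull needs clusters of size $\sqrt F$, and so has length $n/\sqrt F$. Shortening it by a constant factor takes time $n^3/F^{3/2}\approx n^{9/4}$.

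There are two obstacles. The first is that the tie cannot simply be placed in its window. It is too light for its noise to average out sufficiently, and it would see a part of the perturbed heavy cluster. We therefore start with the heavy clusters split into pieces, and let the first two steps of \eqref{eq:update} assemble the head. The tie then inherits its position from heavy pieces on both sides. This calls for a second heavy cluster, which needs a tie of its own, and leads to a cascade of $\Theta(\log n)$ heavy clusters. The second obstacle is that noise would set off many nearly critical cells at once. We therefore build a bar in which just one distance is critical at any time, each contraction preparing the next.

Several ideas are borrowed. The hook comes from \cite{Ku,WH}, and Lemma \ref{lem:kernel} extends the random walk estimate of \cite{WH}. Tensions, reference positions which drift at a common speed, and the restoration of tension by successive local contractions all appear in \cite{YG}. Spectral estimates for the energy of the HK-model are used in \cite{M}.

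We end with some conventions. The construction has two small constants $\eta,\theta$, whose reciprocals are powers of two, and a constant $R$ which is large in terms of both. We set $\sigma_0=R^{-4}$. The size parameter $w$ is a power of two tending to infinity, and $F=w^2$. The symbols $c,C,O(\cdot),\asymp$ involve only positive absolute constants, independent of $\eta,\theta,R$. A subscript $*$ allows dependence on these three, and $o(\cdot)$ refers to $w\to\infty$ with them fixed.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Patterns}

A \emph{pattern} is a partition of the agents into \emph{groups}, ordered from left to right, with a symmetric and reflexive adjacency relation $\sim$. We require that consecutive groups are adjacent, that $i\sim k$ implies $i\sim j\sim k$ for $i\le j\le k$, and that each group has at most five neighbours. The size $w_i$ of group $i$ is its \emph{weight}. For a function $u$ on the groups, put
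\[
(Pu)(i)=\frac{\sum_{j\sim i}w_ju(j)}{\sum_{j\sim i}w_j}.
\]
A configuration \emph{follows} the pattern if two agents see each other exactly when their groups are adjacent. If so, and $x$ is the vector of group means, then one step later all agents of group $i$ are at $(Px)(i)$.

The \emph{mass} of group $i$ is $m_i=F^{-1}w_i\sum_{j\sim i}w_j$. The matrix $P$ is self-adjoint for $\langle u,u'\rangle=\sum_i m_iu(i)u'(i)$, whose norm we write as $\nm\cdot$. It is also self-adjoint for
\[
\mathcal E(u,u')=\langle u,(I-P)u'\rangle=\frac1F\sum_{i<j,\ i\sim j}w_iw_j(u(j)-u(i))(u'(j)-u'(i)),
\]
whose seminorm we write as $\nE\cdot$. A \emph{gap} $e$ is a pair of consecutive groups. Let $\nabla_eu$ be the increment of $u$ across $e$, and call $\sum_e|\nabla_eu|$ the \emph{variation} of $u$. Let $\chi_e$ equal $0$ to the left of $e$ and $1$ to the right. The \emph{tension} of $u$ at $e$ is $J_e(u)=\mathcal E(u,\chi_e)$. If $e,e'$ are the gaps to the left and right of $i$, then
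\begin{equation}\label{eq:balance}
m_i(Pu-u)(i)=J_{e'}(u)-J_e(u),
\end{equation}
where a missing gap has tension zero. Since $\mathcal E$ is positive definite modulo constants, the tensions can be prescribed freely, and they determine $u$ up to a constant.

\begin{lemma}\label{lem:smooth}
The matrix $P$ maps non-decreasing functions to non-decreasing functions and does not increase variation. Moreover,
\[
\nE{P^tu}\le\nE u,\qquad \nE{P^tu}\le\frac{C\nm u}{\sqrt{t+1}},\qquad \nm{P^{t+1}u-P^tu}\le\frac{C\nE u}{\sqrt{t+1}}.
\]
\end{lemma}

\begin{proof}
The neighbourhoods are intervals with non-decreasing endpoints, so each $P\chi_e$ is non-decreasing with values in $[0,1]$. This gives the first two assertions. If $w_i\le w_j$, then
\[
w_iw_j(u(i)^2+u(j)^2)\le2w_iw_j(u(i)+u(j))^2+3w_j^2u(j)^2.
\]
Summing over adjacent pairs gives $\nm u^2\le C\langle u,(I+P)u\rangle$. Thus every eigenvalue $\mu$ lies in $[-1+c,1]$, where $(1-\mu)\mu^{2t}\le C/(t+1)$. Now expand $u$ in eigenvectors.
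\end{proof}

\subsection{The bar}

Let $L$ be a large even integer, specified in \eqref{eq:L}. In \emph{state} $0$, the bar consists of \emph{posts} $j=-2L,\dots,4L$ and \emph{riders} $j=0,\dots,2L$, with rider $j$ between posts $j$ and $j+1$. Each rider has weight $\eta w$. Post $j$ has weight $(1+\eta\beta_j)w$, where $\beta_j=4$ for odd $j\in(0,2L)$ and $\beta_j=0$ otherwise. Consecutive posts are adjacent, consecutive riders are adjacent, and rider $j$ is adjacent to posts $j$ and $j+1$.

In state $f$, for $0\le f\le L$, each rider $j<f$ has been absorbed into whichever of posts $j,j+1$ is odd, raising its $\beta$ by $1$. The \emph{left} and \emph{right spans} of a remaining rider $j$ are its distances to posts $j-1$ and $j+2$. The \emph{critical span} is the right span of rider $f$ if $f$ is even, and its left span if $f$ is odd. We write $\ell(u)$ for the increment of $u$ over the critical span. Finally, $Y_j(u)$ is the increment of $u$ from post $j$ to post $j+1$, and $D_j(u)$ is the value at rider $j$ minus the average of the values at these two posts.

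\begin{lemma}\label{lem:bar}
In every state, every function $u$ satisfies
\begin{equation}\label{eq:invert}
\max_e|\nabla_eu|\le C\eta^{-1}\max_e|J_e(u)|,
\end{equation}
the maxima being over the gaps of the bar. There is a number $\tau=2/3+O(\eta)$ such that the positions $X^f$ with all tensions equal to $\tau$ in state $f$ have the following properties.
\begin{enumerate}
\item[(i)] $Y_j=2/3+O(\eta)$ and $D_j=O(\eta)$.
\item[(ii)] The critical span is $1+O(e^{-L})$ for even $f$, and $1-\eta/6+O(\eta^2)$ for odd $f$. All other spans are at least $1+\eta/3-O(\eta^2)$. For odd $f$, the left span of rider $f+1$ is $1+\eta+O(\eta^2)$.
\item[(iii)] Let $f<L$ be even. Up to a remainder, $X^f-X^{f+1}$ has increments $\eta/3$, $\eta/6$, $\eta/2$ along post $f$, post $f+1$, rider $f+1$, post $f+2$, and no others. Up to a remainder, $X^{f+1}-X^{f+2}$ has increments $2\eta/3$, $\eta/3$, $-\eta/3$, $\eta/3$ along posts $f$, $f+1$, $f+2$, rider $f+2$, post $f+3$, and no others. Each remainder has variation $O(\eta^2)$, of which $O(e^{-L})$ lies more than $L/4$ posts away from post $f$.
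\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_j$ and $J_j'$ be the tensions just to the right of post $j$ and of rider $j$. By the definition of tension and \eqref{eq:balance},
\[
\Bigl(J_j,\ \frac{J_j-J_j'}{2\eta}\Bigr)_j=(I+\eta A)\,(Y_j,D_j)_j,
\]
where the second coordinate occurs only if rider $j$ is present. The matrix $A$ has bounded entries and couples index $j$ only to $j-1,j,j+1$. Inverting by the series $\sum_i(-\eta A)^i$ proves \eqref{eq:invert}.

Let $I_j$ indicate that rider $j$ is present. When all tensions equal $\tau$, the equations read
\begin{align*}
(1+\eta\beta_j)(1+\eta\beta_{j+1})Y_j+\eta I_jY_j/2&=\tau+O(\tau\eta^2),\\
2D_j&=\eta\tau\bigl((\beta_{j+1}-\beta_j)/2+I_{j+1}-I_{j-1}\bigr)+O(\tau\eta^2).
\end{align*}
Hence $Y_j=\tau(1-\eta\zeta_j+O(\eta^2))$ and $D_j=\tau(\eta\zeta_j'+O(\eta^2))$, where
\begin{equation}\label{eq:zeta}
\zeta_j=\beta_j+\beta_{j+1}+\frac{I_j}2,\qquad \zeta_j'=\frac{\beta_{j+1}-\beta_j}4+\frac{I_{j+1}-I_{j-1}}2.
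\end{equation}
A span of rider $j$ therefore equals $\tau(3/2-\eta Z/4+O(\eta^2))$, where $Z=4\zeta_{j-1}+2\zeta_j-4\zeta_j'$ for the left span and $Z=4\zeta_{j+1}+2\zeta_j+4\zeta_j'$ for the right span. Substitution gives
\[
\begin{array}{l|cc}
Z&\text{left}&\text{right}\\\hline
\text{rider $f$, with $f$ even}&\le27&33\\
\text{rider $f$, with $f$ odd}&34&26\\
\text{rider $f+1$, with $f$ odd}&27&31\\
\text{any other rider}&\le31&\le31
\end{array}
\]
Choose $\tau$ so that the critical span in state $0$ is exactly $1$. For even $f$, the equations with $j\ge f$ do not involve smaller indices, and for $L-O(1)$ consecutive indices they are a translate of those in state $0$. The series then shows that the critical span is $1+O(e^{-L})$. The table gives the rest of (ii).

The increments in (iii) are read off from \eqref{eq:zeta}. The $i$th terms of the series for two consecutive states differ only within $O(i)$ places of $f$, and by at most $(C\eta)^i$. Summing over $i\ge2$ bounds the remainders.
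\end{proof}

\subsection{The heads}

We describe the left head, the right one being its mirror image. Let $K$ be the largest even integer with $(9/7)^{K/2}\le F/R^2$, and put $V_j=4\lceil RF(9/7)^{K/2-j}\rceil$. There are \emph{beads} $B_0,\dots,B_K$, of weights $W_k=W_k^-+W_k^+$ given by the following table. The splitting of $W_k$ and the numbers $\alpha_k^\pm$ will be used for the initial configuration.
\[
\begin{array}{l|cccc}
&W_k^-&W_k^+&\alpha_k^-&\alpha_k^+\\\hline
k=0&3V_0/\theta&3V_0&\theta/2&1/2\\
0<k=2j<K&6V_j&3V_j&1/4&1/2\\
k=2j+1&2V_j&4V_j&1/4&1/8\\
k=K&9V_{K/2}/2&0&0&0
\end{array}
\]
These values satisfy
\begin{equation}\label{eq:moments}
W_k^-\alpha_k^-=W_k^+\alpha_k^+,\qquad W_{k-1}^+(1-\alpha_{k-1}^+)=W_k^-(1-\alpha_k^-)+O(1).
\end{equation}
Note that $W_0\asymp w^4/(\theta R)$. We fix
\begin{equation}\label{eq:L}
L=2\lfloor\eta^6W_0/w\rfloor\asymp_*w^3.
\end{equation}
Let $\varphi=\sqrt{7/9}$ and $\lambda=0.99$, so that $\varphi<\lambda^2$, and set
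\[
U_k=\frac F{V_{\lfloor k/2\rfloor}},\quad \lambda_k=\lambda^k+\lambda^{K-k},\quad \gamma_k=\theta^3\lambda_kU_k,\quad \delta_k=\frac{\lambda_kU_k}R,\quad \epsilon=\theta^4U_0.
\]
Near $B_k$, the safety margin will be $\gamma_k$ and the errors will be $O(\delta_k)$. We have $U_k\asymp\varphi^{K-k}/R\asymp R\varphi^{-k}/F$. Consequently $\epsilon\asymp_*w^{-2}$, $\delta_K\asymp R^{-2}$, and
\begin{equation}\label{eq:scales}
U_k^2+\frac1F\le C\delta_k,\qquad \lambda_k\ge F^{-1/20},\qquad \epsilon\le C\theta\gamma_k,\qquad \delta_j\le C(\varphi/\lambda)^{k-j}\delta_k\quad(j\le k).
\end{equation}
Also $F/W_k\asymp U_k$ for $k\ge1$, while $F/W_0\asymp\theta U_0$.

Between $B_{k-1}$ and $B_k$ lies \emph{link} $k$, consisting of a hook $h_k$, a tie $o_k$ and a hook $h_k'$, in this order. Both hooks have weight $a_k$, which is $1$ for odd $k$ and $2$ for even $k$. The tie has weight
\begin{equation}\label{eq:b}
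b_k=\Bigl\lceil\frac{\tau_kF}{a_k(1-\gamma_k)}\Bigr\rceil=\frac{\tau F}{a_k}\bigl(1+O(\theta^2\lambda_k)\bigr),\qquad\text{where }\tau_k=\tau\,\frac{\sum_{j<k}W_j^2}{\sum_{j\le K}W_j^2}.
\end{equation}
Between $B_K$ and the first post lies the \emph{ramp}. With $\kappa=\tau F/W_K\asymp1/R$, its weights are
\[
1,\ H_0,\ 2,\ H_1,\ 4,\ H_2,\ \dots,\ w/2,\ H_{\log_2w-1},\qquad H_j=\Bigl\lceil\frac{\tau F}{2^j(1-\kappa/4)}\Bigr\rceil.
\]
We regard its first group as a hook $h_{K+1}$. Outside the bar, the adjacent pairs of distinct groups are the consecutive ones and the pairs $h_k',h_{k+1}$. \emph{Level} $k$ consists of $B_k$ and, for $k\ge1$, link $k$. Level $K$ also includes the ramp and the first two posts.

The heads and the bar in state $f$ together form \emph{pattern} $f$. It has $\asymp W_0\asymp_*w^4$ agents, and a configuration which follows it is not frozen.

We next choose reference positions. Let $e_-$ be the gap to the right of post $-L$, and $e_+$ the gap to the left of post $3L$. We call these the \emph{sinks} and write $\chi_\pm=\chi_{e_\pm}$. A gap is \emph{inner} if it lies between the sinks and \emph{outer} if it lies beyond them; the sinks count as both. Let $v$ be $\tau$ divided by the total mass to the left of $e_-$. From now on, $X=X^f$ denotes the function with tension $\tau$ at inner gaps, and with tension at an outer gap equal to $v$ times the mass on its outer side. Between the sinks it agrees with the function in Lemma \ref{lem:bar}, and its outer increments do not depend on $f$. By \eqref{eq:balance},
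\begin{equation}\label{eq:drift}
PX=X+v(1-\chi_--\chi_+).
\end{equation}

The mass to the left of $e_-$ is $F^{-1}(\sum_kW_k^2+O(W_0+KF^2+LF))$, and the error term is $O_*(w^{-3})$ times the main term. Thus
\begin{equation}\label{eq:v}
v\asymp F/W_0^2\asymp\eta^{12}/L^2.
\end{equation}
For the same reason the tension is $\tau_k+o(1/F)$ throughout link $k$, and $\tau+o(1/F)$ on the ramp. At the outer gaps of the bar it is $\tau+O(1/L)$. Writing $\bar i=X(i)$ and solving for the increments, we obtain
\begin{equation}\label{eq:headgaps}
\begin{gathered}
\bar o_k-\bar h_k=1-\gamma_k+O(\delta_k),\qquad \bar h_k'-\bar o_k=1-\gamma_k+O(\delta_k),\\
\bar h_k-\bar B_{k-1}=b_k/W_{k-1}+O(\delta_k),\qquad \bar B_k-\bar h_k'=b_k/W_k+O(\delta_k).
\end{gathered}
\end{equation}
Here the adjacency of the two hooks at $B_k$ changes the short gaps only by a factor $1+O(1/W_k)$. Up to $o(1)$, the gap after $B_K$ is $\kappa$, and the following ones, as far as the first post, are alternately $1-\kappa/4$ and $(1-\kappa/4)/2$.

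The \emph{deviation} of a configuration in state $f$ is $d=x-X^f$, taken modulo constants. By \eqref{eq:drift}, as long as the pattern is followed,
\begin{equation}\label{eq:linear}
d_{t+1}=Pd_t-v(\chi_-+\chi_+).
\end{equation}
The \emph{strain} of a function $u$ at $e$ is $\nabla_eu/\nabla_eX$. Upper bounds on strains will refer to absolute values. We record two facts.

\smallskip
\noindent\textbf{(H)} Suppose that $d$ is the sum of a function with outer strains at most $\epsilon$ and a function which is $O(\delta_k)$ on each level $k$. Then $X+d$ follows the pattern on the heads and the two outermost posts at each end. Indeed, by \eqref{eq:headgaps}, the relevant distances in link $k$ are on the correct side of $1$ by at least $c\gamma_k$, and on the ramp they are so by at least $c/R$.

\smallskip
\noindent\textbf{(M)} By Lemma \ref{lem:smooth} and \eqref{eq:drift}, each strain of $Pu$ is a combination of strains of $u$, with non-negative coefficients summing to at most $1$. At an outer gap other than a sink, only outer gaps take part. Hence, under \eqref{eq:linear}, a bound on all outer strains persists for as long as it holds at the sinks.

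\subsection{Random walk estimates}

Put
\[
\omega_t=\frac1{\sqrt{t+1}}+\frac1L,\qquad t_0=\lfloor\eta^2/v\rfloor,\qquad t_1=\lfloor\sqrt\eta/v\rfloor.
\]
By \eqref{eq:v}, $t_0\asymp\eta^{-10}L^2\asymp_*w^6$. Let $\osc(u)$ be the difference between the largest and smallest tensions of $u$ on the bar.

\begin{lemma}\label{lem:kernel}
In any state, let $e,e'$ be gaps of the bar and let $u$ be any function.
\begin{enumerate}
\item[(i)] $\nE{P^t\chi_e}^2\le C\omega_t$ and $0\le\nabla_{e'}P^t\chi_e\le J_{e'}(P^t\chi_e)\le C\omega_t$.
\item[(ii)] $|\nabla_eP^tu|\le C\eta^{-1}\sqrt{\omega_t}\,\nE u$ and $\osc(P^tu)\le C\sqrt{L/(t+1)}\,\nE u$.
\item[(iii)] If $e$ is an inner gap between posts $j$ and $j+1$, then $Y_j(P^t\chi_e)\ge c\omega_t$ for $t\le t_1$.
\item[(iv)] If $e$ is inner, $u$ is constant within $L/4$ posts of $e$, and $\max u-\min u\le1$, then $|\nabla_eP^tu|\le\exp(-\sqrt w)$ for $t\le w^5$.
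\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N=\min(\lceil\sqrt{t+1}\,\rceil,L)$, and let $g$ rise from $0$ to $1$ in equal steps over $N$ consecutive gaps of the bar, one of which is $e$. Then $\nE g^2\le C/N$ and $\nm{\chi_e-g}^2\le CN$. Lemma \ref{lem:smooth} gives
\[
\nE{P^t\chi_e}^2\le C/N+CN/(t+1)\le C\omega_t.
\]
The bound on $J_{e'}(P^t\chi_e)=\mathcal E(P^{\lfloor t/2\rfloor}\chi_e,P^{\lceil t/2\rceil}\chi_{e'})$ follows by Cauchy-Schwarz. The other inequalities hold because $P^t\chi_e$ is non-decreasing and $e'$ lies between two adjacent posts.

(ii) For the first bound, apply \eqref{eq:invert} and (i) to $J_{e'}(P^tu)=\mathcal E(u,P^t\chi_{e'})$. The bar has mass $O(L)$, so \eqref{eq:balance} and Cauchy-Schwarz give $\osc(u)\le C\sqrt L\,\nm{Pu-u}$. Lemma \ref{lem:smooth} then yields the second bound.

(iii) Let $(Z_s)$ be the Markov chain with transition matrix $P$. By \eqref{eq:drift}, up to time $t_1$ the process $X(Z_s)$ differs by at most $1$ from a martingale with bounded increments. We first show that $\nE{P^s\chi_e}^2\ge c\omega_s$ for $s\le t_1$.

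If $s\le cL^2$, Chebyshev's inequality provides two posts, within $O(\sqrt{s+1})$ places of $e$, at which $P^s\chi_e$ is at most $1/4$ and at least $3/4$. Cauchy-Schwarz along the posts between them gives $\nE{P^s\chi_e}^2\ge c/\sqrt{s+1}$. For the remaining $s$, note that
\[
m_{B_0}(P^s\chi_e)(B_0)\le\langle1-\chi_e,P^s\chi_e\rangle=\langle\chi_e,(I-P^s)\chi_e\rangle\le s\nE{\chi_e}^2\le Cs.
\]
Since $m_{B_0}\asymp1/v$, the function $P^s\chi_e$ is at most $C\sqrt\eta\le1/4$ at the leftmost group. Likewise it is at least $3/4$ at the rightmost group. These groups are joined by a path of $O(L)$ adjacent pairs, each with product of weights at least $cF$. So $\nE{P^s\chi_e}^2\ge c/L$, as required.

A post near $e$ gives weight $1/3+O(\eta)$ to itself and to each neighbouring post. Hence, for non-decreasing $g$,
\begin{equation}\label{eq:spread}
Y_j(Pg)\ge\tfrac14\bigl(Y_{j-1}(g)+Y_j(g)+Y_{j+1}(g)\bigr)\ge cJ_e(g).
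\end{equation}
As $J_e(P^{2s}\chi_e)=\nE{P^s\chi_e}^2$, one or two applications of \eqref{eq:spread} prove (iii) for $t\ge1$. The case $t=0$ is trivial.

(iv) By Azuma's inequality for the same martingale, the chain travels a distance $cL$ within $w^5$ steps with probability at most $2\exp(-c_*w)$.
\end{proof}

\subsection{One cycle}

In the next definition, $p$ is a local stretch which keeps the critical span above $1$, and the other three terms are errors. The absolute constant $C_0\ge16$ is supplied by Lemma \ref{lem:release}, whose proof does not depend on its value.

\begin{definition}
A deviation in an even state $f$ is \emph{ready} if it can be written as $p+q+r+z$, where:
\begin{enumerate}
\item[(R1)] $p$ is non-decreasing, has variation at most $C_0\eta$, and satisfies $Y_{f+1}(p)\ge\eta/C_0$. The variation of $q$ is at most $C_0\eta^2$. All increments of $p$ and $q$ lie between posts $-L/2$ and $2L$.
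\item[(R2)] All strains of $r$ are at most $\eta^2/L$.
\item[(R3)] For $t\le t_0$ we have $|\ell(P^tz)|\le\eta^2\omega_t$, and $|\nabla_eP^tz|\le\eta^2$ on the bar. For $t\ge t_0/3$ we have $\nE{P^tz}\le w^{-7/4}$.
\end{enumerate}
We call $z$ \emph{remote} if it has variation at most $1$, is constant between posts $-3L/2$ and $7L/2$, and satisfies $\nE z\le w^{-7/4}$.
\end{definition}

Since $\sqrt{\omega_t}\ge c_*w^{-3/2}$, Lemma \ref{lem:kernel}(ii) shows that a remote $z$ has $\nabla_eP^tz=o(\omega_t)$ on the bar. In particular, it satisfies (R3).

\begin{lemma}\label{lem:wait}
Let $d_0$ be ready and define $d_t$ by \eqref{eq:linear}. There is a time $t^*\in(t_0,t_1]$ with the following properties.
\begin{enumerate}
\item[(i)] For $t<t^*$, the positions $X+d_t$ follow the pattern on the bar.
\item[(ii)] At time $t^*$ the critical span is at most $1$, and all strains of $d_{t^*}$ on the bar are at most $\eta^3/L$.
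\item[(iii)] For $t\le t^*$, the strain of $d_t-P^tz$ at the sinks is $o(\epsilon)$. So is that of $d_t$, if $z$ is remote or $t\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $d_t=P^td_0-S_t$, where $S_t=v\sum_{s<t}P^s(\chi_-+\chi_+)$. By Lemma \ref{lem:kernel}(i),
\begin{equation}\label{eq:sink}
0\le\nabla_eS_t\le Cvt\omega_t\quad\text{on the bar}.
\end{equation}

First let $t\le t_0$. The increments of $P^tq$, $P^tr$ and $S_t$ on the bar are $O(\eta^2\omega_t)$. By (R1), (R3) and Lemma \ref{lem:kernel}(iii),
\[
\ell(d_t)\ge Y_{f+1}(P^tp)-C\eta^2\omega_t\ge c\eta\omega_t.
\]
So the critical span exceeds $1$. All increments of $d_t$ on the bar lie in $[-C\eta^2,C\eta]$, so by Lemma \ref{lem:bar} the other distances also agree with the pattern.

Now let $t_0\le t\le t_1$. Since $\nE X^2=\sum_eJ_e(X)\nabla_eX=O(L)$, (R2) gives $\nE r\le CL^{-1/2}$. With Lemma \ref{lem:kernel}(i) and (R3), this yields $\nE{P^{\lfloor t/2\rfloor}d_0}\le CL^{-1/2}$. Hence $\osc(P^td_0)\le C/\sqrt t$, by Lemma \ref{lem:kernel}(ii). The same argument gives $\osc(P^s\chi_\pm)\le C/\sqrt{s+1}$ for $s\ge L^2$, and for $s<L^2$ this is contained in Lemma \ref{lem:kernel}(i). Therefore
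\[
\osc(d_t)\le C/\sqrt{t_0}+Cv\sqrt{t_1}\le C\sqrt v/\eta\le C\eta^5/L.
\]
Let $\nu_t$ be the strain of $d_t$ at $e_-$. By Lemma \ref{lem:kernel}(i),(ii) and (M), the increments of $P^td_0$ on the bar are $O(\eta/L)$. So $\nu_t=O(1/L)$ by \eqref{eq:sink}. All tensions of $d_t-\nu_tX$ on the bar are thus $O(\eta^5/L)$, and \eqref{eq:invert} shows that
\begin{equation}\label{eq:flat}
\text{every strain of $d_t$ on the bar equals }\nu_t+O(\eta^4/L).
\end{equation}
The critical span is then $1+\nu_t+O(\eta^4/L)$, and no other distance on the bar can violate the pattern.

By Lemma \ref{lem:kernel}(iii), $\nu_{t_1}\le(C\eta-cvt_1)/L<-\eta/L$. So there is a first time $t^*\in(t_0,t_1]$ at which the critical span is at most $1$. We have $\nu_{t^*}\le C\eta^4/L$ and $\nu_{t^*-1}\ge-C\eta^4/L$. The increment at $e_-$ is updated by averaging three consecutive increments and subtracting $v$, so \eqref{eq:flat} gives $\nu_{t^*}-\nu_{t^*-1}=O(\eta^4/L)$. Hence $\nu_{t^*}=O(\eta^4/L)$, which proves (i) and (ii).

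For (iii), recall that $\epsilon\asymp_*w^{-2}$. The terms $P^tr$ and $S_t$ contribute $O(1/L)$ at the sinks. The terms $P^tp$ and $P^tq$, and $P^tz$ if $z$ is remote, contribute $O(\exp(-\sqrt w))$ for $t\le w^5$ by Lemma \ref{lem:kernel}(iv), and $O(\omega_t)=O(w^{-5/2})$ afterwards. For $t\ge t_0$, use \eqref{eq:flat}.
\end{proof}

\begin{lemma}\label{lem:release}
In an even state $f<L$, suppose that every group is a cluster and that the critical span is at most $1$. Suppose that the strains of the deviation are at most $\eta^3/L$ on the bar and at most $\epsilon$ at outer gaps. Then, after $O(1)$ steps of \eqref{eq:update}, the groups of state $f+2$ are clusters, and the deviation is ready, with $z$ remote and with outer strains at most $\epsilon$.
\end{lemma}

\begin{proof}
Write the deviation as $r+z$, where $r$ carries the increments on the bar and $z$ the others. The heads have $O(\log w)$ gaps, so $\nE z\le C\epsilon\sqrt{\log w}$ and $z$ is remote. During $O(1)$ steps $z$ stays remote, since the patterns agree where it is non-constant. We add to $r$ the terms $-v(\chi_-+\chi_+)$ and the exponentially small tails in Lemma \ref{lem:bar}(iii). Its strains remain $O(\eta^3/L)$. By (M) the outer strains remain at most $\epsilon$, and (H) applies. It remains to follow the events near post $f$.

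\emph{Rider $f$ is absorbed.} This rider sees post $f+2$, so it sees the same agents as post $f+1$, and the two merge. Post $f+2$ moves $\eta/3+O(\eta^2)$ further left than $P$ prescribes, and all other groups move according to $P$. By Lemma \ref{lem:bar}(iii), the deviation in state $f+1$ is $p+q+r+z$, where $q$ has variation $O(\eta^2)$ and the increments of $p$ are
\[
\eta/3,\quad\eta/6,\quad\eta/6,\quad\eta/3
\]
along post $f$, post $f+1$, rider $f+1$, post $f+2$, rider $f+2$.

Let this evolve by \eqref{eq:linear} for $t$ steps. As $p$ is non-decreasing, the non-critical spans are at least $1+\eta/3-O(\eta^2)$. By Lemma \ref{lem:kernel}(i), the critical span is at most $1-\eta/6+C\eta\omega_t+O(\eta^2)$. So pattern $f+1$ is followed until its critical span is at most $1$, and this happens within a number of steps bounded by an absolute constant. By \eqref{eq:spread}, the evolved $p$ satisfies $Y_{f+2}(p)\ge c\eta$ throughout.

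\emph{Rider $f+1$ is absorbed.} This rider now sees post $f$, which therefore moves $\eta/3+O(\eta^2)$ further right than $P$ prescribes. The rider sees the same agents as post $f+1$, and rider $f+2$ in addition. So it lands $\eta/3+O(\eta^2)$ to the right of post $f+1$. All other groups move according to $P$, and hence the spans of the remaining riders exceed $1$. Moreover, the left span of rider $f+2$ is at least $1+\eta-O(\eta^2)$, by Lemma \ref{lem:bar}(ii). Thus riders $f+1$ and $f+2$ no longer see each other.

Regarding rider $f+1$ as part of post $f+1$ changes the mean of that post by $O(\eta^2)$, and the configuration then follows pattern $f+2$. By Lemma \ref{lem:bar}(iii), the deviation gains three terms. The first has increment $\eta/3$ on each gap between posts $f-1$ and $f+2$, and we add it to $p$. The second has variation $O(\eta^2)$, and we add it to $q$. The third is $-\eta/3$ times the indicator of rider $f+2$.

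Take one more step. All groups become clusters. The third term now has variation $O(\eta^2)$, since every group gives weight $O(\eta)$ to a rider, and we add it to $q$. Finally, \eqref{eq:spread} gives $Y_{f+3}(p)\ge c\eta$. So (R1) holds in state $f+2$ with an absolute constant $C_0$.
\end{proof}

\subsection{The initial configuration}

Let $X=X^0$. For $1\le k\le K$ put
\[
E_k=\theta^{3/2}F\sum_{j=k}^K\lambda_j,\qquad\text{so that}\qquad\theta^{3/2}F\le E_k\le200\,\theta^{3/2}F,
\]
and let $b_0=E_0=0$. Omitting all terms with the factor $W_K^+=0$, define
\[
\mu_k=\bar B_k-\frac{W_k^+(b_{k+1}+E_{k+1})-W_k^-(b_k-E_k)}{W_k^2},
\]
and let the numbers $y_k^\pm$ solve
\begin{align}
W_k^-y_k^-+W_k^+y_k^+&=W_k\mu_k&&(0\le k\le K),\label{eq:y1}\\
W_{k-1}^+(y_{k-1}^+-\bar o_k)+W_k^-(y_k^--\bar o_k)+E_k&=0&&(1\le k\le K).\label{eq:y2}
\end{align}
These equations determine $y_K^-,y_{K-1}^+,y_{K-1}^-,\dots$ in turn. Put $\pi_k^\pm=W_k^\pm(y_k^\pm-\bar B_k\mp\alpha_k^\pm)$. By \eqref{eq:moments} and \eqref{eq:headgaps}, they imply $\pi_k^-+\pi_k^+=O(F)$ and $\pi_{k-1}^++\pi_k^-=O(F)$. Since $\pi_K^+=0$, it follows that
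\begin{equation}\label{eq:ynear}
y_k^\pm=\bar B_k\pm\alpha_k^\pm+O\bigl((K-k+1)U_k\bigr)=\bar B_k\pm\alpha_k^\pm+O(1/R).
\end{equation}

\begin{definition}\label{def:config}
The configuration $\mathcal S_w$ is obtained as follows. The bar and the ramps are placed at their reference positions. In the left head, $B_k$ is split into parts $B_k^\pm$ of weights $W_k^\pm$. Half of the agents of $B_k^\pm$ are placed at $y_k^\pm-R^{-3}$, and half at $y_k^\pm+R^{-3}$. For $1\le k\le K$, we place
\[
h_k\text{ at }y_k^--1,\qquad o_k\text{ at }\bar o_k+E_k/b_k,\qquad h_k'\text{ at }y_{k-1}^++1.
\]
The right head is the mirror image of the left. Finally, all agents to the right of post $1$ are moved a distance $\eta$ to the right.
\end{definition}

The last operation adds $\eta\chi_{e_0}$, where $e_0$ is the gap just to the right of post $1$. Let $\xi$ be as in Theorem \ref{thm:main}. Let $\hat\xi(i)$ be the mean of $\xi$ over group $i$ if this group is in the bar, and $0$ otherwise. In the next two lemmas, $P$ refers to pattern $0$.

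\begin{lemma}\label{lem:noise}
With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item[(i)] In both heads, the mean of $\xi$ has absolute value at most $\delta_k$ on each non-empty $B_k^\pm$, and at most $F^{-1/4}$ on each tie.
\item[(ii)] $\nm{\hat\xi}\le w/R$.
\item[(iii)] For $t\le t_0+2$, we have $|\ell(P^t\hat\xi)|\le w^{-1/4}\omega_t$, and $|(P^t\hat\xi)(B_k)|\le w/W_k$ for all beads.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's inequality, (i) fails with probability at most
\[
C\sum_k\frac{\sigma_0^2U_k}{F\delta_k^2}+CKF^{-1/2}\le C\sigma_0^2R\sum_k(\varphi/\lambda^2)^k+o(1).
\]
Since $\mathbb E\nm{\hat\xi}^2\le C\sigma_0^2L/w\le C\sigma_0^2F/(\theta R)$, (ii) fails with probability at most $C\sigma_0^2R/\theta$. Both bounds are below $0.001$ for large $R$ and $w$.

For any $\xi$ we have $\nm{\hat\xi}\le Cw^{-1/2}\|\xi\|_2$. For any $u$ we have $|\ell(u)|\le C_*\nE u$ and $|u(B_k)|\le w\nm u/W_k$. By Lemma \ref{lem:smooth}, the two linear forms in (iii) therefore have coefficient vectors of Euclidean norm at most $C_*w^{-1/2}\omega_t$ and $C\sqrt w/W_k$. By Hoeffding's inequality, each of the polynomially many conditions fails with probability at most $2\exp(-c_*\sqrt w)$.
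\end{proof}

\begin{lemma}\label{lem:start}
Suppose that the conclusions of Lemma \ref{lem:noise} hold. After two steps, $\mathcal S_w+\xi$ follows pattern $0$, and its deviation is ready, with
\[
p=\eta P^2\chi_{e_0},\qquad q=0,\qquad r=-v(I+P)(\chi_-+\chi_+).
\]
Moreover, $P^tz=O(\delta_k)$ on level $k$ for all $t\le t_0$, and the outer strains of $P^{t_0}z$ are at most $\epsilon/2$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to discuss the left head. A hook has at most two agents. So it changes an average over $\Omega(F)$ agents by $O(1/F)=O(\delta_k)$, and we need not determine which hooks a given agent sees in the first two steps.

\medskip
\noindent{\sc Claim 1:} \emph{At time $1$, the tie $o_k$ is at $\bar o_k+O(\delta_k)$. The agents of $B_k$ are at $\bar B_k+O(U_k)$, with mean $\bar B_k+O(\delta_k)$. No bead sees a tie.}
\medskip

We list who sees whom at time $0$, ignoring hooks. By \eqref{eq:ynear} and the table of the $\alpha_k^\pm$, the agents of $B_k^-$ see exactly $B_k$ and $o_k$ (just $B_0$ if $k=0$). Those of $B_k^+$ see exactly $B_k$ and $o_{k+1}$. Those of $o_k$ see exactly $B_{k-1}^+$, $o_k$ and $B_k^-$. Three pairs need a closer look. The pair $B_0^-,o_1$ is further apart than $1+\theta/3$. The pair $o_K,B_K$ is closer than $1-c\theta^{3/2}$. Lastly, $a_K=2$ gives $\mu_K\le\bar B_K+0.6\kappa$, whereas the ramp group of weight $H_0$ is at $\bar B_K+1+0.75\kappa+o(1)$. All margins greatly exceed $R^{-3}+2\sigma_0$.

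The position of the tie now follows from \eqref{eq:y2} and Lemma \ref{lem:noise}(i). Using \eqref{eq:scales}, the agents of $B_k^+$ and $B_k^-$ move to
\[
\mu_k+\frac{b_{k+1}+E_{k+1}}{W_k}+O(\delta_k)\qquad\text{and}\qquad\mu_k-\frac{b_k-E_k}{W_k}+O(\delta_k).
\]
Their mean is $\bar B_k+O(\delta_k)$ by the choice of $\mu_k$. For $k=K$ there is just one part, and \eqref{eq:headgaps} finishes the proof. For $k<K$, put $G_k=b_k+b_{k+1}-E_k+E_{k+1}$. Then the two positions are
\[
\bar B_k+\frac{W_k^-G_k}{W_k^2}+O(\delta_k)\qquad\text{and}\qquad\bar B_k-\frac{W_k^+G_k}{W_k^2}+O(\delta_k).
\]
If $0<k<K$, then $W_k^-/W_k^+=a_k/a_{k+1}$ and $E_k-E_{k+1}=\theta^{3/2}F\lambda_k$. So \eqref{eq:b} gives
\[
\frac{W_k^-G_k}{W_k}\le b_{k+1}-c\theta^{3/2}F\lambda_k,\qquad\frac{W_k^+G_k}{W_k}\le b_k-c\theta^{3/2}F\lambda_k.
\]
If $k=0$, then $W_0^-G_0/W_0=(b_1+E_1)/(1+\theta)\le b_1-c\theta F$. Comparing with \eqref{eq:headgaps}, the distance from any agent of $B_k$ to a tie is at least
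\[
1+c\theta^2\lambda_kU_k-O(\gamma_k+\delta_k)>1.
\]

\medskip
\noindent{\sc Claim 2:} \emph{At time $2$, every agent of level $k$ is within $O(\delta_k)$ of its reference position.}
\medskip

At time $0$, an agent of $h_k$, where $k\le K$, sees all of $B_{k-1}^+$ and exactly the left half of $B_k^-$. It may see some of $B_{k-1}^-$, and it sees only $O(F)$ other agents. Taking moments about $\bar B_{k-1}$ and about $\bar o_k$, and using \eqref{eq:moments}, shows that it moves into $[\bar B_{k-1}+c\theta,\ \bar o_k-c]$. Similarly, an agent of $h_k'$ sees all of $B_k^-$, exactly half of $B_{k-1}^+$, and possibly $B_k^+$. It moves into $[\bar o_k+c,\ \bar B_k-c]$.

At time $1$, each of these agents therefore sees, apart from hooks, exactly its own bead and its own tie. By Claim 1 it moves to $\bar B_{k-1}+b_k/W_{k-1}+O(\delta_k)$ or to $\bar B_k-b_k/W_k+O(\delta_k)$, as required by \eqref{eq:headgaps}. Apart from hooks, each bead and each tie sees only itself, and so it too arrives within $O(\delta_k)$ of its reference position.

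The hook $h_{K+1}$ sees $B_K$ and the group of weight $H_0$ at both times. Like $B_K$, it sees $o_K$ at time $0$ but not at time $1$. So in both steps it moves to $\bar B_K+\kappa+O(R^{-2})$. The other ramp groups and the first posts see just their neighbours in the pattern, with margin $c/R$, and remain within $O(R^{-2})$ of their reference positions. This proves Claim 2.

\medskip
The bar follows the pattern at times $0,1,2$. Indeed, by \eqref{eq:spread}, the shift $\eta\chi_{e_0}$ lengthens the critical span by at least $\eta/16$ at these times. It shortens no distance, and $\sigma_0$ is much smaller than $\eta^2$. Together with Claim 2, this shows that pattern $0$ is followed at time $2$. Conditions (R1) and (R2) are clear. We can take $z=P^2\hat\xi+u$, where $u$ is $O(\delta_k)$ on level $k$ of either head and vanishes elsewhere.

\medskip
\noindent{\sc Claim 3:} \emph{For $t\le t_0$, the function $P^tz$ is $O(\delta_K)$ everywhere and $O(\delta_k)$ on level $k$.}
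\medskip

The first bound holds because $P$ is stochastic. Level $j$ has mass $O(W_j^2/F)$, and reversibility gives $P^t(i,i')\le m_{i'}/m_i$. Hence
\[
|(P^tu)(B_k)|\le C\sum_j\delta_j\min\Bigl(1,\frac{W_j^2}{W_k^2}\Bigr)\le C\delta_k\sum_j(\varphi/\lambda)^{|j-k|}\le C\delta_k.
\]
As $w/W_k\le\delta_k$, Lemma \ref{lem:noise}(iii) gives the claim for beads. For link $k$ we prove a bound $C'\delta_k$ by induction on $t$, with $C'$ a sufficiently large absolute constant. A tie averages over its own link. A hook gives weight $1-O(1/R)$ to its bead, so its new value is at most $C\delta_k+O(C'\delta_k/R)\le C'\delta_k$ in absolute value. This proves Claim 3.

\medskip
We have $\nm u^2\le C\sum_kW_k^2\delta_k^2/F\le CF/(\theta R)^2$. By Lemma \ref{lem:noise}(ii), the same bound holds for $\nm z^2$. So Lemma \ref{lem:smooth} and \eqref{eq:v} give
\begin{equation}\label{eq:late}
\nE{P^tz}\le\frac{Cw\sqrt v}{\theta R\eta}\le\frac{CU_0}{R\eta}=\frac{C\epsilon}{R\eta\theta^4}\qquad(t\ge t_0/3).
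\end{equation}
This and Claim 3 give all of (R3) except the bound on $\ell$. The term $\ell(P^{t+2}\hat\xi)$ is $o(\omega_t)$ by Lemma \ref{lem:noise}(iii). For $t\le w^5$, so is $\ell(P^tu)$, by Lemma \ref{lem:kernel}(iv). For $t>w^5$, Lemmas \ref{lem:smooth} and \ref{lem:kernel}(ii) give
\[
|\ell(P^tu)|\le C_*\sqrt{\omega_t}\,\frac w{\sqrt t}\le C_*w^{-1/4}\omega_t.
\]
Thus the deviation is ready.

Finally, at an outer gap the product of the two weights is at least $cF$, so $|\nabla_eg|\le C\nE g$ for every $g$. This bounds the strain at each outer gap of reference length at least $c$. The other outer gaps lie between a bead $B_k$ and a hook, and have length $\asymp F/W_k$. Both of these groups give weight $1-O(F/W_k)$ to the bead, so $|\nabla_ePg|\le C(F/W_k)\nE g$. All outer strains of $P^{t_0}z$ are therefore at most $C\nE{P^{t_0-1}z}$. By \eqref{eq:late}, this is at most $\epsilon/2$ when $R$ is large.
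\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider $\mathcal S_w+\xi$ on the event in Lemma \ref{lem:noise}, and restart the clock at time $2$. By Lemma \ref{lem:start}, we may apply Lemma \ref{lem:wait}. Part (iii) of that lemma and (M) show that $d_t-P^tz$ has outer strains $o(\epsilon)$. So, by Lemma \ref{lem:start} and (H), the heads follow the pattern for $t\le t_0$. At time $t_0$ the outer strains of $d_t$ itself are at most $\epsilon$, and by (M) they remain so until $t^*$. Hence \eqref{eq:linear} describes the true dynamics up to time $t^*$, and Lemma \ref{lem:release} applies then.

It produces a ready deviation in state $2$, with $z$ remote and outer strains at most $\epsilon$. From any such deviation, Lemma \ref{lem:wait}, (M) and (H) show that the pattern is followed for more than $t_0$ steps, after which Lemma \ref{lem:release} applies again. By induction, the configuration spends more than $t_0$ steps in each of the states $0,2,\dots,L-2$. Its freezing time is therefore at least
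\[
Lt_0/2\asymp_*w^9,
\]
while it has $\asymp_*w^4$ agents. Given $n$, take the largest $w$ for which $\mathcal S_w$ has at most $n$ agents, and put the remaining agents at one distant point. Then $w\ge c_*n^{1/4}$, and the theorem follows.
\end{proof}

\begin{remark}
Two variants follow at once. Gaussian noise of standard deviation $\sigma_0/(2\sqrt{\log n})$ lies in $[-\sigma_0,\sigma_0]^n$ with probability $1-o(1)$. Conditioning on this preserves independence and mean zero, so the lower bound holds for such noise with probability at least $0.98$. Next, fix an integer $N\ge1/\sigma_0$. Unbiased random rounding of each opinion to a multiple of $1/N$ is an admissible perturbation. After rescaling, we obtain configurations with integer opinions and fixed confidence bound $N$ whose freezing time is $\Omega(n^{9/4})$.

A superquadratic bound cannot be obtained by keeping all distances safely away from $1$, as the leftmost-agent argument of \cite{BBCN} shows. Suppose that at some step no distance lies in $(1,1+a]$, where $0<a<1$. Consider the leftmost unfrozen component of the graph of agents who see each other. If it is complete, it collapses to a frozen cluster, and this can occur at most $n$ times. Otherwise its leftmost agent has a neighbour at distance more than $a$, and moves right by at least $a/n$. As we may assume that the initial diameter is $O(n)$, there are $O(n^2/a)$ such steps before freezing. Near-coincidences are thus necessary, and Theorem \ref{thm:main} shows that the dynamics can create and maintain them from imprecise data.

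For fixed $0<\sigma\le\sigma_0$ we now know that $T_\sigma(n)$ is $\Omega(n^{9/4})$ and $O(n^3)$. We do not know its true order. Our exponent reflects the accuracy $n^{-1/2}$ of an average of $n$ perturbed opinions, and improving it appears to require some further source of precision.
\end{remark}

\end{document}
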